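# A short proof of the sparsity inequality for the grouped variables Lasso under local coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chesneau and Hebiri bounded the prediction error of the Lasso and of the Grouped Variables Lasso in terms of the number of active groups. Their bound assumes a local group coherence condition and holds on an event where the noise is weakly correlated with the design. We derive it in a few lines by summing the optimality conditions over the groups. No cone condition, restricted eigenvalue or lower bound on a quadratic form is needed. Under the same hypotheses, the constant 16 becomes 3.

*Key words:* Lasso, Group Lasso, Mutual coherence, Sparsity inequality.

*2020 MSC:* Primary: 62J07, Secondary: 62J05.

## 1 Introduction

Consider observations

$$Y=X\beta^*+\varepsilon, \tag{1.1}$$

where $X$ is a deterministic $n\times p$ matrix with nonzero columns, $\beta^*\in\mathbb R^p$ is unknown and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The variables are divided into groups, and $\beta^*$ is nonzero on $s$ of them. We write $\|\cdot\|$ for the Euclidean norm and $\|a\|_n^2=n^{-1}\|a\|^2$.

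The Lasso of Tibshirani [11] and the Group Lasso of Yuan and Lin [13] are designed for small $s$. Chesneau and Hebiri [3] studied the former together with a variant of the latter, the Grouped Variables Lasso. Their main result [3, Theorem 4.1] is the inequality

$$\|X\hat\beta-X\beta^*\|_n^2\le 16\,n\lambda^2s, \tag{1.2}$$

where $\lambda$ is the tuning parameter. It holds when the coherence of the active groups with all the groups is at most $1/(32s)$, on the event that the noise correlations are at most half the penalty level.

The proof in [3], like those of Bunea et al. [2], bounds the prediction error from above by the error on the active coefficients. It then bounds the prediction error from below by expanding a quadratic form. Later treatments state this second half as a restricted eigenvalue property on a cone: see Bickel et al. [1], Lounici [8], Rigollet and Hütter [10] and, for groups, Lounici et al. [9].

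In this paper, we replace the second half by one triangle inequality. The optimality conditions bound the error on each active group by a constant plus a small fraction of the total error. When the groups are summed, this fraction is absorbed by the penalty. The separate ingredients are known, notably from Lounici [8], Ye and Zhang [12] and Juditsky et al. [4]. Our contribution is to combine them so that no intermediate estimate is needed.

Sections 2 and 3 recall the estimator and the assumptions. Section 4 states the results and compares the argument with earlier ones. Section 5 contains the proofs.

## 2 The Grouped Variables Lasso (GVL) estimator

Let $G_1,\dots,G_L$ be a partition of $\{1,\dots,p\}$. For $a\in\mathbb R^p$, let $a_l$ be the subvector indexed by $G_l$. Let $D$ be the diagonal matrix of the Euclidean norms of the columns of $X$. Then $Z=XD^{-1}$ has unit columns, and we write $Z_l$ for the submatrix of the columns in $G_l$.

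Given $\lambda\ge0$, we denote by $\hat\beta$ any minimizer of

$$\|Y-X\beta\|_n^2+2\lambda\sum_{l=1}^L\|(D\beta)_l\|. \tag{2.1}$$

In [3], $\lambda=\kappa\sigma n^{-1}\sqrt{\log(np)}$ with $\kappa>1$, and two partitions are used.

- *The Lasso estimator:* every group is a singleton.
- *The GVL estimator:* the groups are consecutive blocks of length $\lfloor\log p\rfloor$, which is assumed to divide $p$.

The active groups and their number are

$$\Theta=\{l:\beta^*_l\ne0\},\qquad s=\operatorname{Card}(\Theta).$$

For $\rho\in[0,1]$, we define the event

$$\Lambda(\rho)=\Big\{\max_{1\le l\le L}\|Z_l'\varepsilon\|\le\rho\,n\lambda\Big\}. \tag{2.2}$$

The ratio $V_j/w_{n,j}$ of [3] is the $j$th coordinate of $Z'\varepsilon/(n\lambda)$. Hence the event $\Lambda_{n,p}$ on which (1.2) is stated there is exactly $\Lambda(1/2)$.

## 3 Assumptions

Put $E=Z'Z-I_p$, and let $E_{lu}$ be its block with rows in $G_l$ and columns in $G_u$. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms of real matrices. Since $E$ has zero diagonal, the assumptions of [3] read as follows.

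**Assumption (A1).** For some $C_p\ge1$, we have $\max_l\|Z_l'Z_l\|_{\rm op}\le C_p$.

**Assumption (A2)($\mathcal B$).** For the set $\mathcal B\subseteq\{1,\dots,L\}$, we have

$$\|E_{lu}\|_{\rm F}\le\frac1{32\operatorname{Card}(\mathcal B)}\qquad\text{for all } l\in\mathcal B,\ 1\le u\le L.$$

Assumption (A1) serves only to estimate a probability. Assumption (A2)($\mathcal B$) enters only through the local coherence

$$\mu=\max_{l\in\Theta}\ \max_{1\le u\le L}\|E_{lu}\|_{\rm op}, \tag{3.1}$$

where $\mu=0$ if $\Theta$ is empty.

**Remark 3.1** *Since $\|\cdot\|_{\rm op}\le\|\cdot\|_{\rm F}$, Assumption (A2)($\mathcal B$) for a single set $\mathcal B\supseteq\Theta$ gives $s\mu\le1/32$.*

## 4 Theoretical properties

### 4.1 Main results

Theorem 4.1 below is deterministic. It allows $p>n$ and places no condition on the correlations between inactive groups.

**Theorem 4.1** *Consider the model (1.1), with any partition and any $\lambda\ge0$. Let $\rho\in[0,1]$ and suppose that $2s\mu\le1-\rho$. Then, on $\Lambda(\rho)$, every minimizer of (2.1) satisfies*

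$$\|X\hat\beta-X\beta^*\|_n^2\le2(1+\rho)\,n\lambda^2s. \tag{4.1}$$

*In particular, suppose that Assumption (A2)($\mathcal B$) holds for some $\mathcal B\supseteq\Theta$, or merely that $s\mu\le1/4$. Then, on $\Lambda(1/2)$,*

$$\|X\hat\beta-X\beta^*\|_n^2\le3\,n\lambda^2s. \tag{4.2}$$

Inequality (4.2) contains [3, Theorem 4.1] for both estimators. The next proposition recovers the probabilistic statements of [3], with 4 in place of 16.

**Proposition 4.1** *Let $\hat\beta$ be the Lasso or the GVL estimator with $\lambda=\kappa\sigma n^{-1}\sqrt T$, where $\kappa>1$ and $T\ge\log p$. Suppose that Assumption (A1) holds, and that Assumption (A2)($\mathcal B$) holds for some $\mathcal B\supseteq\Theta$. Put $\gamma=(\kappa/2-1)^2/(2C_p)$. Then*

$$\mathbb P\Big(\|X\hat\beta-X\beta^*\|_n^2\le\frac{4\kappa^2\sigma^2Ts}{n}\Big)\ge1-pe^{-\gamma T}. \tag{4.3}$$

Taking $T=\log(np)$ gives [3, Proposition 4.1], and taking $T=\log p$ gives [3, Corollary 4.1]. For the GVL estimator, the proof in [3] applies Borell's inequality with a deviation that is positive only when $\kappa>2$. We use Markov's inequality, and the freedom to take $\rho=15/16$ in Theorem 4.1 covers the whole range $\kappa>1$.

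### 4.2 Comparison with earlier proofs

Set

$$t=n\lambda,\qquad h=D(\hat\beta-\beta^*),\qquad N=\sum_{l=1}^L\|h_l\|. \tag{4.4}$$

Let $A=\sum_{l\in\Theta}\|h_l\|$, and let $h_\Theta$ be $h$ with its inactive blocks set to zero. The shortest earlier route to (1.2) that we know is the restricted eigenvalue argument of [1, 8, 9, 10]. In the present setting it has five steps.

1. Compare the criterion at $\hat\beta$ and at $\beta^*$ to get $\|Zh\|^2+tN\le4tA$.
2. Deduce the cone condition $N\le4A$.
3. Split $h$ into its active and inactive parts, expand $\|Zh\|^2$, discard the inactive square and bound the two remaining terms involving $E$. With step 2, this gives $\|Zh\|^2\ge\|h_\Theta\|^2-7\mu A^2$.
4. Apply the Cauchy–Schwarz inequality across the groups: $A^2\le s\|h_\Theta\|^2$.
5. Solve the resulting quadratic inequality for $\|Zh\|$.

The outcome is the constant $9/(1-7s\mu)$, provided that $s\mu<1/7$. Our proof keeps an analogue of step 1 and replaces steps 2 to 5 by the triangle inequality (5.3). In exchange it uses the first-order optimality conditions, whose short verification is included.

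The ingredients have the following sources.

- The first inequality in (5.2) is standard; for groups, see Lounici et al. [9, Lemma 3.1]. Prediction bounds are derived from first-order conditions in, for instance, Koltchinskii et al. [5].
- The second inequality in (5.2) is a group form of the sign restriction used by Ye and Zhang [12]. Their invertibility factors, developed further by Zhang and Zhang [14], already work with $Z'Zh$ in place of the quadratic form. These factors are infima over a cone, so that route still needs a cone condition and a separate lower bound on the factor.
- Inequality (5.3) is a local, blockwise form of inequality (12) of Lounici [8]. There it gives a sup-norm bound once $N$ has been controlled by a restricted eigenvalue argument. It is also of the same type as the condition $\mathbf Q_{s,\infty}$ that Juditsky et al. [4] use to analyse other block estimators.
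- The device of keeping a multiple of $N$ on the left-hand side, to be cancelled later, appears in [2, 3].

We have not found the direct combination (5.4) in the literature.

### 4.3 Discussion on Assumption (A2)($\mathcal B$)

On $\Lambda(1/2)$, Theorem 4.1 relaxes the coherence level from $1/(32s)$ to $1/(4s)$. For the ordinary Lasso at the same noise level, Li and Chen [7] obtained an $\ell_2$ estimation bound when the global coherence is below $1/(4s)$. The next result shows that the short proof reaches the limit of the deterministic statement.

**Proposition 4.2** *Let $s\ge1$, $a>1/(4s-1)$, $\lambda>0$ and $M>0$. There exist a design with $n=p=s+2$, a vector $\beta^*$ with $s$ nonzero coordinates and a noise vector in $\Lambda(1/2)$ such that, for singleton groups, $\mu\le a$ and*

$$\|X\hat\beta-X\beta^*\|_n^2>Mn\lambda^2s.$$

Thus no absolute constant larger than $1/4$ can be used in the condition $s\mu\le1/4$, even if the constant in (4.2) is increased. This concerns the worst noise vector in $\Lambda(1/2)$, not a typical Gaussian one.

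## 5 Proofs of the main results

**Proof of Theorem 4.1.** We use the notation (4.4). The vector $\hat\theta=D\hat\beta$ minimizes $\|Y-Z\theta\|^2+2t\sum_l\|\theta_l\|$. Hence $g=Z'(Y-Z\hat\theta)$ satisfies the usual optimality conditions

$$\|g_l\|\le t,\qquad\langle g_l,\hat\theta_l\rangle\ge t\|\hat\theta_l\|. \tag{5.1}$$

(Replacing $\hat\theta_l$ by $\hat\theta_l+\tau b$ shows that $\tau\langle g_l,b\rangle\le t(\|\hat\theta_l+\tau b\|-\|\hat\theta_l\|)+O(\tau^2)$. Take $b=g_l$, then $b=-\hat\theta_l$, divide by $\tau$ and let $\tau\downarrow0$.)

Put $q=Z'Zh=Z'\varepsilon-g$. For $l\notin\Theta$ we have $h_l=\hat\theta_l$. So, on $\Lambda(\rho)$, (5.1) gives

$$\|q_l\|\le(1+\rho)t\quad\text{for all }l,\qquad\langle h_l,q_l\rangle\le-(1-\rho)t\|h_l\|\quad\text{for }l\notin\Theta. \tag{5.2}$$

Since $h_l=q_l-\sum_uE_{lu}h_u$, the triangle inequality gives

$$\|h_l\|\le(1+\rho)t+\mu N\quad\text{for }l\in\Theta. \tag{5.3}$$

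Summing over the groups, and using (5.2) and then (5.3), we obtain

$$
\begin{aligned}
\|Zh\|^2+(1-\rho)tN&=\sum_{l=1}^L\Big(\langle h_l,q_l\rangle+(1-\rho)t\|h_l\|\Big)\\
&\le2t\sum_{l\in\Theta}\|h_l\|\ \le\ 2(1+\rho)t^2s+2s\mu\,tN.
\end{aligned}
\tag{5.4}
$$

As $2s\mu\le1-\rho$, it follows that $\|Zh\|^2\le2(1+\rho)t^2s$. Division by $n$ gives (4.1). Inequality (4.2) is the case $\rho=1/2$, by Remark 3.1. ∎

**Proof of Proposition 4.1.** We may assume that $\gamma T>\log p$, since otherwise (4.3) is trivial. By Remark 3.1, Theorem 4.1 applies with $\rho=15/16$, and $2(1+\rho)\le4$. Fix a group $l$, and put $W=Z_l'\varepsilon/\sigma$ and $x=\frac{15}{16}\kappa\sqrt T$. There are at most $p$ groups, so it suffices to show that

$$\mathbb P(\|W\|>x)\le e^{-\gamma T}. \tag{5.5}$$

*The case of the Lasso.* Here $W$ is standard normal, so $\mathbb P(|W|>x)\le e^{-x^2/2}$. Since $\frac{15}{16}\kappa\ge|\kappa/2-1|$ and $C_p\ge1$, we get (5.5).

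*The case of the GVL estimator.* Let $m=\lfloor\log p\rfloor$. We first check that

$$x-\sqrt m\ge|\kappa/2-1|\sqrt T. \tag{5.6}$$

If $\kappa\ge2$, this follows from $m\le T$. If $1<\kappa<2$, then $\gamma<1/8$, so $m\le\log p<T/8$. Therefore $x-\sqrt m\ge(15/16-8^{-1/2})\sqrt T>\sqrt T/2$, which again gives (5.6).

We now use the classical exponential moment method for Gaussian quadratic forms, as in Laurent and Massart [6]. The covariance matrix $Z_l'Z_l$ of $W$ has eigenvalues $\nu_1,\dots,\nu_m\in[0,C_p]$, whose sum is $m$. For $0\le r<1$, the inequality $-\log(1-y)\le y/(1-y)$ on $[0,1)$ yields

$$\log\mathbb E\exp\Big(\frac{r\|W\|^2}{2C_p}\Big)=-\frac12\sum_{i=1}^m\log\Big(1-\frac{r\nu_i}{C_p}\Big)\le\frac{rm}{2C_p(1-r)}.$$

Markov's inequality with $r=1-\sqrt m/x$ gives

$$\mathbb P(\|W\|>x)\le\exp\Big(-\frac{(x-\sqrt m)^2}{2C_p}\Big).$$

Together with (5.6), this proves (5.5). ∎

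**Proof of Proposition 4.2.** After decreasing $a$ if necessary, we may assume that $1/(4s-1)<a<1/(2s)$. By scaling $\beta^*$ and $\varepsilon$, we may also assume that $t=n\lambda=1$. Put $d=1-(s-1)a>1/2$.

Choose linearly independent unit vectors $z_1,\dots,z_s\in\mathbb R^{s+1}$ with pairwise inner products $-a$. This is possible because the eigenvalues of the prescribed Gram matrix belong to $\{1+a,d\}$. The sum $z$ of these vectors satisfies $\langle z,z_j\rangle=d$ and $\|z\|^2=sd$. Take $y$ orthogonal to all the $z_j$, with $\|y\|^2=1-a^2s/d>0$, and add the two unit vectors $-(a/d)z\pm y$.

Let $\Gamma_0$ be the Gram matrix of these $s+2$ vectors. In its first $s$ rows, all off-diagonal entries equal $-a$. It has rank $s+1$, and its kernel is spanned by the vector $k$ below. We also define $q$:

$$k=\Big(1,\dots,1,\frac d{2a},\frac d{2a}\Big)',\qquad q=\Big(\frac32,\dots,\frac32,-\frac12,-\frac12\Big)'.$$

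Note that $\langle k,q\rangle=\big((4s-1)a-1\big)/(2a)>0$.

For $0<\eta<1$, put $\Gamma=(1-\eta)\Gamma_0+\eta I_p$, $X=\Gamma^{1/2}$ and $h=\Gamma^{-1}q$. The columns of $X$ are unit vectors. As $\eta\downarrow0$, we have $\eta h\to\langle k,q\rangle k/\|k\|^2$. Hence all coordinates of $h$ are positive for small $\eta$, and $\|Xh\|^2=\langle h,q\rangle\to\infty$.

For such $\eta$, define

$$\varepsilon=X^{-1}\big(\tfrac12,\dots,\tfrac12\big)',\qquad\beta^*=(-1-h_1,\dots,-1-h_s,0,0)'.$$

Then $\Theta=\{1,\dots,s\}$, $\mu\le a$, and $\Lambda(1/2)$ holds. Moreover,

$$X'\big(Y-X(\beta^*+h)\big)=X'\varepsilon-q=(-1,\dots,-1,1,1)'=\operatorname{sign}(\beta^*+h).$$

So the gradient of the strictly convex criterion (2.1) vanishes at $\beta^*+h$, and $\hat\beta=\beta^*+h$. The ratio of the prediction error to $n\lambda^2s$ is $\|Xh\|^2/s$, which exceeds $M$ for small $\eta$. ∎
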